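# On the Roughness of Conditional Expectation Functionals under a Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\in\mathbf R^d$, $d\ge2$, have a bounded, compactly supported density, and let $\Gamma(\theta)=\mathbf E[Z\varphi(\mathbf E[Y|t_\theta(X)])]$, where $t_\theta$ is a linear index. This paper constructs a continuous density for which $\Gamma$ has no Taylor expansion of order above $(d-1)/2$ at any point of a ball of parameters. The example satisfies the assumptions of Song (2012). Conversely, if the regression functions are bounded and $\varphi$ has two bounded derivatives, an expansion of order $\min\{2,(d-1)/2\}$ exists almost everywhere. In this class, differentiability almost everywhere is therefore guaranteed exactly when $d\ge3$, and a quadratic remainder almost everywhere exactly when $d\ge5$. The example rests on a quantitative Nikodym-type set built from a two-dimensional array of digits.

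Keywords and Phrases: Conditional Expectation Functionals, Single-Index Models, Nikodym Sets, Radon Transform

AMS Classifications: 62, 60, 28

## 1 Introduction

Write a point of $\mathbf R^d$ as $x=(v,h)\in\mathbf R^n\times\mathbf R$, where $n\equiv d-1\ge1$, and let $t_\theta(x)\equiv h-\theta^\top v$ for $\theta\in\mathbf R^n$. Given a random vector $X\in\mathbf R^d$, integrable random variables $Y$ and $Z$, and a real map $\varphi$, consider

$$\Gamma(\theta)\equiv\mathbf E\left[Z\cdot\varphi(\mathbf E[Y|t_\theta(X)])\right].\tag{1}$$

This is the conditional expectation functional of Song (2012) on the single-index class. It involves no trimming, so index values of low density contribute to it.

**Definition 1:** $\Gamma$ has *order $\alpha$ at $\theta$* if $\Gamma(\theta')-P(\theta')=O(\|\theta'-\theta\|^\alpha)$ as $\theta'\to\theta$, for some polynomial $P$ of degree less than $\alpha$.

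Theorem 1 of Song (2012) asserts a uniform modulus of continuity of order 2, and Song (2014) applies it to estimated indices. The assertion cannot hold as stated, since it would make $\Gamma$ constant in $\theta$. (The proof of Lemma 1 there equates $\inf_{A_1}\sup_{A_2}$ and $\sup_{A_2}\inf_{A_1}$ of a distance, which differ already when $A_1=A_2$.) Definition 1 suggests a much weaker claim: allow a linear term, let the constant depend on $\theta$, and discard a null set of parameters. This paper determines when that claim is true.

Earlier expansions in an estimated conditioning variable, such as those of Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016), assume smoothness of the conditional expectations involved. Bryc and Smolenski (1992) give qualitative examples of instability.

The main result, Theorem 1, is a lower bound. In every dimension there is a continuous density, with compact convex support and linear regression functions, for which every order above $(d-1)/2$ fails at every point of a ball. For densities with $\beta$ derivatives, the threshold is $\beta+(d-1)/2$. Theorem 2 shows that the threshold is exact whenever it is at most 2. No positive result is claimed for orders above 2.

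The difficulty lies in keeping the density bounded. A natural way to make $\Gamma$ oscillate at scale $\delta$ is to place the mass on about $1/\delta$ balls of radius $\delta$, so that a hyperplane meets few of them. Under a bounded density these balls carry mass only $\delta^{d-1}$, and we need oscillations near $\delta^{(d-1)/2}$. Lemma 1 provides cells of dimensions $\rho\times\cdots\times\rho\times\rho^2$ and total volume at least of order $\rho^{2\varepsilon}$, for any $\varepsilon>0$. A hyperplane that meets a cell, with slope within $\rho$ of that of the cell, meets no other cell.

This is a quantitative relative of the sets of Nikodym (1927) and Falconer (1986). The closest work concerns points in the unit square, each with a line through it that stays $\delta$ away from the other points. Cohen, Pohoata and Zakharov (2025) showed that there are at most $\delta^{-3/2-o(1)}$ such points, and Pohoata (2026) attained this exponent using number fields. For $d=2$ and $\delta=\rho^2$, Lemma 1 attains the same exponent while stretching each point into a cell of length $\delta^{1/2}$ and letting each line turn through an angle $\delta^{1/2}$. We use both features.

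Our use of digits and squared norms follows Behrend (1946), and the argument by the first differing digit follows Ruzsa (1984). Placing oscillations on a geometric configuration of this kind goes back to Fefferman (1971).

## 2 Main Results

Fix $\beta\ge0$ and put $\alpha_*\equiv\beta+n/2$. Let $\|g\|_\beta$ be the sum of the norms of $g$ in the Hölder space $C^\beta(\mathbf R^d)$ and the $L^2$-Sobolev space $H^\beta(\mathbf R^d)$. Let $\Theta$ be the open unit ball of $\mathbf R^n$, and $e_1,\dots,e_n$ the coordinate vectors. We call $t_\theta(A)$ the *shadow* of a set $A$, and write

$$R_\theta g(t)\equiv\int g(v,t+\theta^\top v)\,dv .$$

The positive constants $c$ and $C$ may change from line to line.

**Assumption 1:** (i) $X$ has a compactly supported density $f$. The functions $y(x)\equiv\mathbf E[Y|X=x]$ and $z(x)\equiv\mathbf E[Z|X=x]$ take values in $[-1,1]$, and $f,yf,zf\in H^\beta$.
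(ii) $\varphi$ is twice differentiable on $[-1,1]$ with bounded derivatives.

For $\beta=0$, the Sobolev condition holds whenever $f$ is bounded.

The vector $U_\theta\equiv R_\theta(f,yf,zf)$ takes values in the convex cone $\{p=(p_0,p_1,p_2):|p_1|,|p_2|\le p_0\}$, and

$$\Gamma(\theta)=\int F(U_\theta(t))\,dt,\qquad F(p)\equiv p_2\varphi(p_1/p_0),\quad F(0)\equiv0.\tag{2}$$

On this cone $\|\nabla F\|\le C$ and $\|\nabla^2F(p)\|\le C/p_0$. Thus $F$ is Lipschitz, and

$$|F(p')-F(p)-\nabla F(p)^\top(p'-p)|\le C\,\omega(\|p'-p\|,p_0),\qquad \omega(r,p_0)\equiv\min\{r,r^2/p_0\},\tag{3}$$

with the conventions $\nabla F(0)\equiv0$ and $\omega(r,0)\equiv r$.

The lower bound is proved in the following setting.

**Example 1:** Let $f$ be a bounded density whose support is the double cone

$$D\equiv\{(v,h):4\|v\|\le\min(h,2-h)\}.$$

Let $Y=Z$ be the first coordinate of $X$, and let $\varphi$ be the identity. For $\theta\in\Theta$, put $\lambda_\theta\equiv t_\theta/2$ on $D$ and $\lambda_\theta\equiv0$ elsewhere. Then $\|\lambda_\theta-\lambda_{\theta'}\|_\infty=\|\theta-\theta'\|/8$.

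This class satisfies Assumptions 1 and 2 of Song (2012), with no discrete covariate. The indices lie in $[0,1]$ and have uniformly bounded densities, and the regression functions are bounded and linear. It remains to check Assumption 2(ii) there, on the Hausdorff distance between inverse images of nested intervals. Along the segment from any $x\in D$ to the vertex $(0,0)$, the index $\lambda_\theta$ decreases to 0 at a rate of at least $3/10$ per unit length. Along the segment to $(0,2)$, it increases to 1 at a rate of at least $3/10$. So the assumption holds with constant 4. ■

In Example 1, $\Gamma=\Gamma_f$, where for any integrable $g\ge0$ with compact support,

$$\Gamma_g(\theta)\equiv\int\frac{\{R_\theta(v_1g)\}^2}{R_\theta g}\,dt,\qquad 0/0\equiv0 .$$

The map $g\mapsto\Gamma_g(\theta)$ is positively homogeneous, invariant under translation in $h$, and additive over functions whose supports have disjoint shadows. On functions supported in $D$, it is Lipschitz for the $L^1$ norm, uniformly in $\theta$. Replacing $g(x)$ by $g(Kx)$ multiplies $\Gamma_g$ by $K^{-d-2}$. Replacing it by $g(v,h-\vartheta^\top v)$ gives $\Gamma_g(\theta-\vartheta)$.

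We begin with the geometric construction.

**Lemma 1:** *For each $\varepsilon>0$, the following objects exist for arbitrarily small $\rho>0$: a finite set $\mathcal U$ with $|\mathcal U|\ge\rho^{-n+\varepsilon}$, and, for each $u\in\mathcal U$, vectors $v^u,\theta^u\in\mathbf R^n$ of norm at most 1 and a $10\rho^2$-separated set $H_u\subset[0,1]$ with $|H_u|\ge\rho^{-2+\varepsilon}$. The vectors $\theta^u$ are $10\rho$-separated, and the cells*

$$C_{u,b}\equiv\{(v,h):\|v-v^u\|\le\rho,\ |h-b-(v-v^u)^\top\theta^u|\le\rho^2\},\qquad b\in H_u,$$

*satisfy*

$$t_\theta(C_{u,b})\cap t_\theta(C_{u',b'})=\varnothing\quad\text{whenever }\|\theta-\theta^u\|\le\rho\text{ and }(u',b')\ne(u,b).\tag{4}$$

**Proof:** We choose a large integer $m$, then a small $\kappa>0$, and then a large integer $q$. Implied constants depend only on $n$ and $m$. Put $\rho\equiv q^{-m^3-m^2-1}$.

Let $\mathcal U$ consist of all arrays $u=(u_{k,i})$, $m\le k\le m^2$, $1\le i\le m-1$, with entries in $\{0,\dots,\lfloor\kappa q\rfloor\}^n$. Entries with other subscripts are zero. Write $u_k$ for the $k$-th row. Write $u_{<k}$ and $u_{\ge k}$ for the arrays that retain only the indicated rows. Define linear maps

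$$v(u)\equiv\sum_{k,i}u_{k,i}\,q^{-mk+(m-1)i},\qquad\theta(u)\equiv\sum_{k,i}u_{k,i}\,q^{-mk-(m-1)i},$$

and set $v^u\equiv v(u)$ and $\theta^u\equiv\theta(u)$. If $\Delta$ is a difference of two arrays and $\Delta_{<k}=0$, then

$$\|v(\Delta)\|,\ \|\theta(\Delta)\|\le q^{m^2-mk}.\tag{5}$$

In particular, $\|v^u\|,\|\theta^u\|\le1$. The exponents in $\theta(u)$ are distinct, as one sees by reducing them modulo $m$. Hence the $\theta^u$ are distinct points of $q\rho\mathbf Z^n$ and are $10\rho$-separated.

Next, define

$$\Phi_k(u)\equiv\tfrac12\|u_k\|^2+q^{-1}\sum_iu_{k,i}^\top u_{k+1,i+1}.$$

Let $A_u$ be the set of $b\in[0,1]$ such that

$$\operatorname{dist}\left(q^{2mk}\{b-\theta(u_{<k})^\top v(u)\}-\Phi_k(u),\ q^2\mathbf Z\right)\le\tfrac1{20},\qquad m\le k\le m^2.\tag{6}$$

The $k$-th condition selects intervals of length $q^{-2mk}/10$ with period $q^{2-2mk}$. Each such interval contains many periods of the next condition. Counting complete intervals only, each condition retains a proportion of at least $1/(20q^2)$. Let $H_u$ be a maximal $10\rho^2$-separated subset of $A_u$. Then

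$$|H_u|\ge(20q^2)^{-m^2}/(20\rho^2),\qquad|\mathcal U|\ge(\kappa q)^{nm(m-1)^2},$$

which gives the required cardinalities for large $m$ and $q$.

To prove (4), take $u'\ne u$ and put $\Delta\equiv u'-u$. Let $k$ be the first row with $\Delta_k\ne0$, so that $\|\Delta_k\|\ge1$. The number $q^{2mk}\theta(u_{\ge k})^\top v(\Delta)$ is a sum of terms $u_{k_1,i}^\top\Delta_{k_2,j}\,q^e$ with $k_1,k_2\ge k$, where

$$e=m(j-i-l)-(j-i),\qquad l\equiv k_1+k_2-2k\ge0,\qquad|j-i|\le m-2.$$

If $j-i>l$, then $e\ge2$ and the term is a multiple of $q^2$. If $j-i<l$, or if $j-i=l\ge2$, then $e\le-2$ and the term is $O(\kappa^2)$. Terms with $j-i=l=1$ and $k_2=k$ are $O(\kappa\|\Delta_k\|)$. Keeping the remaining terms, we find that modulo $q^2$,

$$\begin{aligned}q^{2mk}\theta(u_{\ge k})^\top v(\Delta)&=\sum_iu_{k,i}^\top\Delta_{k,i}+q^{-1}\sum_iu_{k,i}^\top\Delta_{k+1,i+1}+O(\kappa\|\Delta_k\|)\\&=\Phi_k(u')-\Phi_k(u)-\tfrac12\|\Delta_k\|^2+O(\kappa\|\Delta_k\|).\end{aligned}$$

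Let $b\in H_u$ and $b'\in H_{u'}$. Since $u_{<k}=u'_{<k}$, subtracting the two instances of (6) gives, modulo $q^2$,

$$q^{2mk}\{b'-b-\theta(u)^\top v(\Delta)\}=\tfrac12\|\Delta_k\|^2+r,\qquad|r|\le\tfrac1{10}+C\kappa\|\Delta_k\|.$$

For small $\kappa$, the right side lies in $[1/4,q^2/2]$. Therefore

$$|b'-b-\theta(u)^\top v(\Delta)|\ge q^{-2mk}/4.\tag{7}$$

Now let $x\in C_{u,b}$, $x'\in C_{u',b'}$ and $\|\theta-\theta^u\|\le\rho$. Then $t_\theta(x')-t_\theta(x)$ differs from $b'-b-\theta(u)^\top v(\Delta)$ by at most

$$\rho\|v(\Delta)\|+\rho\|\theta(\Delta)\|+4\rho^2\le6q^{-1-2mk},$$

by (5). By (7), $t_\theta(x')\ne t_\theta(x)$. If instead $u'=u$ and $b'\ne b$, the discrepancy is at most $4\rho^2<|b'-b|$, and the conclusion is the same. ■

We also need to handle the zeros of the denominator in $\Gamma_g$. Call a nonnegative $g\in C_c^\infty(\mathbf R^d)$ *tame at scale $\delta$* if

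$$|\partial_h^jg|\le C_{j,\eta}\,\delta^{-j}g^{1-\eta}\qquad\text{for all }j\ge0\text{ and }\eta\in(0,1).$$

We omit the scale when the constants do not matter. Let $\nu(r)\equiv e^{-1/r}1\{r>0\}$. Since $|\nu^{(j)}|\le C_{j,\eta}\nu^{1-\eta}$, any compactly supported finite product of functions $\nu(P(x))$, with $P$ polynomial, is tame. Finite sums, translations, dilations, the shears above, and multiplication by positive smooth functions all preserve tameness.

**Lemma 2:** *(i) If $g$ is tame at scale $\delta$, then $U=(U_0,U_1)\equiv R_\theta(g,v_1g)$, as a function of $(\theta,t)$, satisfies*

$$\|U\|\le CU_0\le C',\qquad\|\partial^\gamma U\|\le C_{\gamma,\eta}\,\delta^{-|\gamma|}U_0^{1-\eta}\quad\text{for all }\gamma\text{ and }\eta\in(0,1).\tag{8}$$

*(ii) Let $U$ be any smooth vector function satisfying (8). Let $\Psi$ be homogeneous of degree one and smooth on $\{p_0>0\}$. Then $\Psi(U)$, set to zero where $U_0=0$, is smooth, and $|\partial^\gamma\Psi(U)|\le C_\gamma\delta^{-|\gamma|}$.*

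*In particular, for $g$ as in (i), $\Gamma_g$ is smooth, with $|\partial^\gamma\Gamma_g|\le C_\gamma\delta^{-|\gamma|}$ on bounded sets. The constants depend on $g$ only through its tameness constants and a bound on its support.*

**Proof:** Differentiation under the integral gives $\|\partial^\gamma U\|\le C\delta^{-|\gamma|}R_\theta(g^{1-\eta})$, and Hölder's inequality gives (i).

For (ii), derivatives of $\Psi$ of order $j$, evaluated at $U$, are $O(U_0^{1-j})$. The chain rule with $\eta\le1/(4|\gamma|)$ yields $|\partial^\gamma\Psi(U)|\le C\delta^{-|\gamma|}U_0^{3/4}$ on $\{U_0>0\}$. Being smooth and nonnegative, $U_0$ vanishes to second order at each of its zeros. Induction on $|\gamma|$ then shows that every derivative of $\Psi(U)$ exists and vanishes there. ■

For $s>0$, write $\Delta_s^JG(\theta)\equiv\sum_{j=0}^J(-1)^{J-j}\binom JjG(\theta+jse_1)$. The next lemma turns Lemma 1 into oscillation at one scale. We prove it in the appendix.

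**Lemma 3:** *Let $\alpha>\alpha_*$, and let $J$ be a sufficiently large integer. For arbitrarily small $s>0$, there is a tame $g$, supported in the unit ball and with $\|g\|_\beta\le1$, such that*

$$|\Delta_s^J\Gamma_g(\theta)|\ge s^\alpha\qquad\text{for all }\theta\in\Theta\text{ with }\theta_1\in2s\mathbf Z.$$

Placing these functions ever closer to a vertex of $D$ gives the main result.

**Theorem 1:** *Let $d\ge2$ and $\beta\ge0$. There is a density $f\in C^\beta\cap H^\beta$ with support $D$, positive in the interior of $D$ and infinitely differentiable on $\mathbf R^d\setminus\{0\}$, with the following property. In Example 1, there are no $\theta\in\Theta$ and $\alpha>\beta+(d-1)/2$ such that $\Gamma$ has order $\alpha$ at $\theta$.*

**Proof:** Put $\alpha_k\equiv\alpha_*+1/k$, $f_0\equiv0$ and $\delta_0\equiv1$. We construct tame functions $f_k$ supported in $D\cap\{h\ge4^{-k}\}$, together with numbers $\delta_k>0$.

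At step $k$, apply Lemma 3 with exponent $\alpha_{2k}$ and some $J=J_k>\alpha_1$. Dilate $g$ and translate it in $h$, so that it is supported in the ball with center $(0,2\cdot4^{-k})$ and radius $4^{-k}/10$. Multiply by a constant independent of $s$ to obtain $g_k$ with $\|g_k\|_\beta\le\delta_{k-1}$. Then $\Gamma_{g_k}=c_k\Gamma_g$, where $c_k>0$ is independent of $s$.

For $\theta\in\Theta$, the shadow of the support of $g_k$ lies below $2.2\cdot4^{-k}$, and that of $f_{k-1}$ lies at or above $3\cdot4^{-k}$. Hence $\Gamma_{f_{k-1}+g_k}=\Gamma_{f_{k-1}}+c_k\Gamma_g$ on $\Theta$. By Lemma 2, $\Delta_s^J\Gamma_{f_{k-1}}=O(s^J)$.

Put $r_k\equiv(J+2)s$ and $\delta_k\equiv r_k^{\alpha_k}$. Since $\alpha_{2k}<\alpha_k<J$, we can choose $s=s_k$ so small that $r_k\le1/k$, $\delta_k\le\delta_{k-1}/2$, and

$$|\Delta_s^J\Gamma_{f_{k-1}+g_k}(\theta)|\ge k\,2^J\delta_k\qquad\text{if }\|\theta\|<1-Js\text{ and }\theta_1\in2s\mathbf Z.\tag{9}$$

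Finish the step by setting $f_k\equiv f_{k-1}+g_k+B_k$. Here $B_k$ is a positive multiple of

$$\nu(h-4^{-k})\,\nu(2-h)\,\nu(h^2-16\|v\|^2)\,\nu((2-h)^2-16\|v\|^2),$$

chosen so that $\|B_k\|_\beta+\|B_k\|_{C^k}\le\delta_k$.

The $f_k$ converge in $\|\cdot\|_\beta$ to a function $f$ with the stated support, positivity and smoothness. Since $\|f-f_{k-1}-g_k\|_\beta\le4\delta_k$, inequality (9) holds for $\Gamma_f$ with $k-C$ in place of $k$, where $C$ does not depend on $k$.

Suppose that $\Gamma_f$ has order $\alpha>\alpha_*$ at some $\theta\in\Theta$. Truncating the polynomial, we may assume that $\alpha\le\alpha_1$. For large $k$, there is a point $\theta'$ within $2s_k$ of $\theta$ to which (9) applies. The difference operator annihilates the polynomial, so

$$(k-C)\,2^{J_k}r_k^{\alpha_k}\le|\Delta_{s_k}^{J_k}\Gamma_f(\theta')|\le C_\theta\,2^{J_k}r_k^\alpha .$$

This is impossible for large $k$. Dividing $f$ by its integral completes the proof. ■

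We now show that the exponent is exact up to order 2. The first step is a pointwise form of the classical gain of $(d-1)/2$ derivatives under the Radon transform (see Natterer (1986)). A superscript $*$ denotes the Hardy–Littlewood maximal function.

**Lemma 4:** *Suppose that Assumption 1(i) holds, and let $\alpha\equiv\min\{2,\alpha_*\}$. For almost every $\theta$, the functions $R_\theta g$ and $R_\theta(v_jg)$, $g\in\{f,yf,zf\}$, belong to $H^\alpha(\mathbf R)$. Moreover, for $r\equiv\|\theta'-\theta\|\le1$,*

$$\|U_{\theta'}-U_\theta-\dot U(\theta'-\theta)\|_{L^1}\le C_\theta\,r^\alpha .$$

*Here $\dot U\equiv0$ if $\alpha\le1$. Otherwise, $\dot U$ is the matrix with entries $\partial_tR_\theta(v_jg)$.*

**Proof:** The Fourier transform of $R_\theta g$ is $\hat g(-\xi\theta,\xi)$. Its derivative in $\theta_j$ is the transform of $\partial_tR_\theta(v_jg)$. Let $M(\zeta)$ be the supremum of $|\partial^\gamma\hat g|$, $|\gamma|\le2$, over the unit ball centered at $\zeta$. This function is bounded. Put

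$$I(\theta)\equiv\int M(-\xi\theta,\xi)^2|\xi|^{2\alpha_*}d\xi .$$

Every $x^\gamma g$ belongs to $H^\beta$. A change of variables and the Sobolev inequality on unit balls therefore give

$$\int I(\theta)\,d\theta=\int M(\zeta)^2|\zeta_d|^{2\beta}d\zeta<\infty.$$

Thus $I(\theta)+I^*(\theta)<\infty$ for almost every $\theta$. Fix such a $\theta$. The first assertion follows at once.

Expand $\hat g(-\xi\theta',\xi)$ around $\theta$ to degree $\lceil\alpha\rceil-1$. For $|\xi|\le1/r$, the remainder is at most $C(r|\xi|)^\alpha M(-\xi\theta,\xi)$. For $|\xi|>1/r$, the Taylor polynomial obeys that same bound, while

$$|\hat g(-\xi\theta',\xi)|^2\le C|\xi|^n\int_{\|\vartheta-\theta'\|\le1/|\xi|}M(-\xi\vartheta,\xi)^2d\vartheta .$$

The integral of the last expression over $|\xi|>1/r$ is at most

$$Cr^{2\beta}\int_{\|\vartheta-\theta\|\le2r}I(\vartheta)\,d\vartheta\le Cr^{2\alpha_*}I^*(\theta).$$

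Plancherel's theorem gives the required bound in $L^2$. The supports are bounded, so it also holds in $L^1$. ■

**Theorem 2:** *Under Assumption 1, $\Gamma$ has order $\min\{2,\beta+(d-1)/2\}$ at almost every $\theta\in\mathbf R^n$.*

**Proof:** Take $\alpha$ and $\theta$ as in Lemma 4, and let constants depend on $\theta$. If $\alpha\le1$, the result follows from (2) because $F$ is Lipschitz. Otherwise, put $G\equiv\|\dot U\|$ and $p\equiv R_\theta f$. The function $\omega$ is increasing and 2-Lipschitz in its first argument, so (3) and Lemma 4 give

$$\left|\Gamma(\theta')-\Gamma(\theta)-\int\nabla F(U_\theta)^\top\dot U(\theta'-\theta)\,dt\right|\le Cr^\alpha+C\int\omega(rG,p)\,dt .$$

It suffices to bound the last integral by $Cr^\alpha$ for dyadic $r$.

Suppose that $1<\alpha<2$. For $0<s\le1$, both $U_{\theta+se_j}$ and $U_{\theta-se_j}$ lie in the cone. The norm of their difference is thus at most a constant times the sum of their zeroth components. Lemma 4 yields $sG\le C_1(p+E_s)$, where $E_s\ge0$ and $\int E_s\le Cs^\alpha$. Hence $A_s\equiv\{sG>2C_1p\}$ satisfies $\int_{A_s}G\le Cs^{\alpha-1}$. Summing over dyadic $s$,

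$$\int\omega(rG,p)\le r\int_{A_r}G+\sum_{r\le s\le1/2}\frac{Cr^2}s\int_{A_{2s}\setminus A_s}G+Cr^2\int G\le Cr^\alpha .$$

For $\alpha=2$, we use a variant of the inequality of Glaeser (1963); see also Maz'ya and Kufner (1986). If $0\le P\in H^2(\mathbf R)$, then

$$0\le P(t+s)\le P(t)+sP'(t)+2s^2(P'')^*(t)\qquad\text{for all real }s.$$

Hence $(P')^2\le8P\,(P'')^*$, and $(P'')^*\in L^2$. Let $K$ bound $\|v\|$ on the support of $f$. Each $R_\theta(v_jg)$ is the difference of $R_\theta(Kf+v_jg)$ and $Kp$, two $H^2$ functions lying between $0$ and $2Kp$. Thus $G^2$ is at most $p$ times an integrable function, and $\int\omega(rG,p)\le Cr^2$. ■

**Corollary 1:** *Consider all models with a bounded density that satisfy Assumption 1 with $\beta=0$. The functional $\Gamma$ is differentiable almost everywhere in all of them if and only if $d\ge3$. It has order 2 almost everywhere in all of them if and only if $d\ge5$. Below these dimensions, the respective property can fail at every point of $\Theta$.*

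**Proof:** Apply Theorems 1 and 2 with $\beta=0$. Differentiability at a point implies order 1 there. Conversely, by Stepanov's theorem, a function that has order 1 at almost every point is differentiable almost everywhere. ■

## 3 Appendix: Proof of Lemma 3

We put fine stripes on the cells of Lemma 1 and on a translate of them. On hyperplanes that meet just one cell of each family, the two sets of stripes move in and out of phase as $\theta_1$ varies.

Fix a small $\varepsilon>0$ and take the objects in Lemma 1. Constants may depend on $d,\beta,\varepsilon$ and $J$, but not on $\rho$. Throughout, $\|\theta\|\le6$, so all integrals in $t$ run over a bounded interval. Put

$$w\equiv\rho^{(n+3)\varepsilon},\qquad a\equiv w^3,\qquad\ell\equiv a\rho,\qquad\tau\equiv\rho^{1+\varepsilon},\qquad N\equiv1/(\ell\tau).$$

Then $(N\rho^2)^{-1}=a\rho^\varepsilon$. Take $J$ so large that $a^J\le a^3\ell^n$, a condition that does not involve $\rho$.

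Let $\psi$ be a smooth, even probability density supported in the unit ball of $\mathbf R^n$, and let $\chi(r)\equiv\nu(1-r^2)$. For a number $\sigma\in[-4,4]$ to be chosen later, define

$$g_{u,0}(v,h)\equiv\psi\Big(\frac{v-v^u}\ell\Big)\sum_{b\in H_u}\chi\Big(\frac{h-b-(v-v^u)^\top\theta^u}{\rho^2}\Big),\qquad g_{u,1}(v,h)\equiv g_{u,0}(v-e_1,h-\sigma).$$

With sums over $u\in\mathcal U$ and $j\in\{0,1\}$, let

$$\bar g\equiv\sum_{u,j}g_{u,j},\qquad\tilde g\equiv\sum_{u,j}g_{u,j}\left[1+a\cos\left(N\{h-(v-je_1)^\top\theta^u\}\right)\right].$$

The cells are disjoint by (4), so at most two summands are nonzero at any point. Thus $\bar g$ and each $g_{u,j}$ are tame at scale $\rho^2$, uniformly in $\rho$. Write

$$U\equiv R_\theta(\bar g,v_1\bar g),\qquad\mu\equiv U_1/U_0,\qquad P_{u,j}\equiv R_\theta g_{u,j},\qquad k_u\equiv\hat\psi((\theta-\theta^u)/\tau).$$

Note that $k_u$ is real, $|\mu|\le3$, and $P_{u,j}\le\min\{U_0,C\ell^n\}$. We have $R_\theta(\tilde g,v_1\tilde g)=U+a\operatorname{Re}(e^{iNt}V)$, where $V=(V_0,V_1)$ is given by

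$$V\equiv\sum_{u,j}e^{iNj\theta_1}\int(1,v_1)\,g_{u,j}(v,t+\theta^\top v)\,e^{iN(\theta-\theta^u)^\top(v-je_1)}dv .$$

Call $u$ *active* if $\|\theta-\theta^u\|\le\rho$. At most one label is active.

**Fact 1:** Up to an error of $L^1(dt)$ norm $O(a\ell^n)$, we have $V=0$ if no label is active, and

$$V=k_u\,e^{iN(\theta-\theta^u)^\top v^u}\sum_je^{iNj\theta_1}\,(1,v_1^u+j)\,P_{u,j}$$

if $u$ is active. In particular, $\int\|V\|\,dt\le C\ell^n$.

*Proof:* For an inactive $u$, integrate by parts in $v$ in the direction of $\theta-\theta^u$. Each integration contributes a factor of order

$$\frac{\ell^{-1}+\rho^{-2}\|\theta-\theta^u\|}{N\|\theta-\theta^u\|}\le2\rho^\varepsilon .$$

There are $O(\rho^{-n-2})$ cells, so the inactive terms together are smaller than any fixed power of $\rho$.

For an active $u$, substitute $v=v^u+je_1+\ell\xi$, with $\|\xi\|\le1$. The argument of $\chi$ differs from its value at $\xi=0$ by at most $\ell/\rho=a$, and $v_1$ differs by at most $\ell$. Freeze both at $\xi=0$, in $V$ and in $P_{u,j}$. This costs $O(a\ell^n\rho^2)$ in $L^1$ for each of the $O(\rho^{-2})$ elements of $H_u$. The remaining integral in $\xi$ equals $k_u$ in $V$, and equals 1 in $P_{u,j}$.

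**Fact 2:** We have

$$\Gamma_{\tilde g}(\theta)=\Gamma_{\bar g}(\theta)+a^2\{S(\theta)-W(\theta)\cos(N\theta_1)\}+O(a^3\ell^n),$$

where

$$S\equiv\frac12\sum_{u,j}k_u^2\int\frac{(v_1^u+j-\mu)^2P_{u,j}^2}{U_0}\,dt,\qquad W\equiv\sum_uk_u^2\int\frac{P_{u,0}^2P_{u,1}^2}{(P_{u,0}+P_{u,1})^3}\,dt .$$

Moreover, $0\le W\le C\ell^n$, and both $S$ and $W$ have Lipschitz constant at most $CNa\ell^n$.

*Proof:* Put $T\equiv\operatorname{Re}(e^{iNt}V)$. Where $U_0>0$,

$$\frac{(U_1+aT_1)^2}{U_0+aT_0}=\frac{U_1^2}{U_0}+a(2\mu T_1-\mu^2T_0)+a^2\frac{(T_1-\mu T_0)^2}{U_0+aT_0}.$$

Since $\|V\|\le CU_0$, replacing the last denominator by $U_0$ changes the integral by $O(a^3\int\|V\|)=O(a^3\ell^n)$. Also,

$$(T_1-\mu T_0)^2=\tfrac12|V_1-\mu V_0|^2+\tfrac12\operatorname{Re}\{e^{2iNt}(V_1-\mu V_0)^2\}.$$

Derivatives of $V$ in $t$ fall only on the $g_{u,j}$. The proof of Lemma 2(i) therefore shows that $(U,\operatorname{Re}V,\operatorname{Im}V)$ satisfies (8) as a function of $t$, with $\delta=\rho^2$. By Lemma 2(ii), the amplitudes $2\mu V_1-\mu^2V_0$ and $(V_1-\mu V_0)^2/U_0$ have $J$-th derivatives of size $O(\rho^{-2J})$. After $J$ integrations by parts, their integrals against $e^{iNt}$ and $e^{2iNt}$ are $O(a^J)$. Hence

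$$\Gamma_{\tilde g}=\Gamma_{\bar g}+\frac{a^2}2\int\frac{|V_1-\mu V_0|^2}{U_0}\,dt+O(a^3\ell^n).$$

Both $V$ and its approximation in Fact 1 are $O(U_0)$, so substituting the approximation changes the integral by $O(a\ell^n)$. Inactive labels contribute less than any fixed power of $\rho$ to $S$ and $W$, by the rapid decay of $\hat\psi$. For the active label, the diagonal terms give its contribution to $S$. The cross term is

$$k_u^2\cos(N\theta_1)\int(v_1^u-\mu)(v_1^u+1-\mu)\frac{P_{u,0}P_{u,1}}{U_0}\,dt .$$

Where $P_{u,0}P_{u,1}>0$, property (4), applied to both families, gives

$$U_0=P_{u,0}+P_{u,1},\qquad\mu=v_1^u+P_{u,1}/U_0+O(\ell).$$

The cross term is therefore $-W\cos(N\theta_1)+O(a\ell^n)$.

Finally, $\sum_u(k_u^2+\tau\|\nabla k_u^2\|)\le C$, which gives the bound on $W$. By (8), $\|\nabla\mu\|\le C\rho^{-2}U_0^{-\eta}$. Using (8) also for each $P_{u,j}$, together with $P_{u,j}\le\min\{U_0,C\ell^n\}$, we see that the integrands in $S$ and $W$ are Lipschitz in $\theta$ with constant $C\rho^{-2}\ell^{n(1-\eta)}$. Choose $\eta$ so that $\ell^{-n\eta}\le\rho^{-\varepsilon}$. Since $Na=\rho^{-2-\varepsilon}\ge1/\tau$, the Lipschitz bounds follow.

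**Fact 3:** Let $L\equiv\lceil\rho^{-\varepsilon}/w\rceil$. We can choose $\sigma$, and vectors $\vartheta^1,\dots,\vartheta^L$ of norm at most 4 with first coordinates in $(2\pi/N)\mathbf Z$, so that

$$\sum_{l=1}^LW(\theta-\vartheta^l)\ge cw\ell^n\qquad\text{for all }\theta\in\Theta .$$

*Proof:* Suppose that $\|\theta-\theta^u\|\le\tau$. Then $k_u\ge\cos1$. Also, $P_{u,0}\ge c\ell^n$ on the set $E$ of points within $\rho^2/4$ of $H_u-\theta^\top v^u$, and $|E|\ge\rho^\varepsilon/2$. The function $P_{u,1}$ is the translate of $P_{u,0}$ by $\sigma-\theta_1$. Since

$$\int_{-4}^4|E\cap(E+\sigma-\theta_1)|\,d\sigma=|E|^2,$$

some $\sigma$ satisfies

$$\int_{\|\theta\|\le2}W(\theta)\,d\theta\ge c\,|\mathcal U|\,\tau^n\rho^{2\varepsilon}\ell^n\ge cw\ell^n .$$

Because $W\le C\ell^n$, we have $W\ge cw\ell^n$ on a subset $\mathcal G$ of $\{\|\theta\|\le2\}$ with measure at least $cw$.

Draw the $\vartheta^l$ independently and uniformly from the ball of radius 3. A given point of $\Theta$ lies outside every $\mathcal G+\vartheta^l$ with probability at most $\exp(-c\rho^{-\varepsilon})$. A $1/N$-net of $\Theta$ needs only $O(N^n)$ points, so some draw covers such a net. Round the first coordinates of the $\vartheta^l$ to $(2\pi/N)\mathbf Z$. By Fact 2, this rounding and the passage from the net to $\Theta$ change each value of $W$ by $O(a\ell^n)=o(w\ell^n)$. Since $W\ge0$, Fact 3 follows.

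**Proof of Lemma 3:** Define the tame function

$$g^\circ(v,h)\equiv\sum_{l=1}^L\tilde g(v,h-v^\top\vartheta^l-100l).$$

The support of $\tilde g$ lies in $\{\|v\|\le3,\ |h|\le6\}$. For $\|\theta\|\le2$, the supports of the summands thus have disjoint shadows, and

$$\Gamma_{g^\circ}(\theta)=\sum_{l=1}^L\Gamma_{\tilde g}(\theta-\vartheta^l).$$

Put $s\equiv\pi/N$, take $\theta\in\Theta$ with $\theta_1\in2s\mathbf Z$, and apply $\Delta_s^J$ to the expansion in Fact 2. At $\theta+jse_1-\vartheta^l$, the cosine equals $(-1)^j$. All terms containing $W$ therefore have the same sign. By Lemma 2, $\Delta_s^J\Gamma_{\bar g}=O((N\rho^2)^{-J})=O(a^3\ell^n)$. By Fact 2, $\Delta_s^JS=O(a\ell^n)$. Since $La=o(w)$, Fact 3 gives

$$|\Delta_s^J\Gamma_{g^\circ}(\theta)|\ge ca^2w\ell^n-CLa^3\ell^n\ge\tfrac c2\,a^2w\ell^n .$$

The function $g^\circ(200Lx)$ is supported in the unit ball, and its derivatives of order $j$ are $O((LN)^j)$. By interpolation, its $\|\cdot\|_\beta$ norm is $O((LN)^\beta)$. Dividing by this norm gives a tame $g$ with $\|g\|_\beta=1$ and

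$$|\Delta_s^J\Gamma_g(\theta)|\ge cL^{-d-2}(LN)^{-\beta}a^2w\ell^n\ge c\rho^{2\alpha_*+K\varepsilon},$$

where $K$ depends only on $d$ and $\beta$. For small $\rho$ we have $s\le\rho^2$. If $\varepsilon$ was chosen with $K\varepsilon<2(\alpha-\alpha_*)$, the last bound exceeds $s^\alpha$ once $\rho$ is small enough. ■
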